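# When Subexponential Copies Suffice for Fidelity Estimation with Random Pauli Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the $N$-qubit pure states whose fidelity with an unknown state can be estimated, to every fixed additive error, from $2^{o(N)}$ copies measured in uniformly random Pauli bases. The characterization holds for all bounded observables. It uses one geometric parameter, the *range* $R$, and the cost is subexponential exactly when $R=o(N)$ at every fixed accuracy.

It follows that subexponentially estimable observables are closed under products. It also follows that subexponential robust certification at all accuracies is equivalent to subexponential fidelity estimation.

For a pure target, we relate the range to the fluctuations of Lipschitz statistics of its own measurement outcomes. Fluctuations of order $N$ force exponentially many copies, and fluctuations $o(N^{2/3}/\log N)$ allow subexponentially many. We also construct targets with fluctuations $o(N)$ that remain exponentially hard.

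## 1 Introduction

Measuring each qubit in a random Pauli basis asks very little of a quantum device, and the resulting record can be compared with many targets afterwards [HKP20]. For a pure target in dimension $d=2^N$, direct fidelity estimation uses $O(d)$ copies at constant accuracy [FL11, dSLP11]. Acharya, Dharmavarapu, Liu and Yu [ADLY26] recently showed that $o(d^{0.9675})$ random Pauli measurements suffice for every target.

Some exponential cost is unavoidable in the worst case. The phase of a GHZ state is visible only when no qubit is measured in the $Z$ basis, which has probability $(2/3)^N$. But a worst-case bound does not tell an experimenter whether a particular target is hard.

<p align="center"><em>For which targets is the exponential cost real?</em></p>

The shadow norm does not answer this. Its square is $(3/2)^N$ already for $|0^N\rangle$, although a slightly biased estimator handles that target with $2^{o(N)}$ copies. We give an answer that accounts for every possible postprocessing of the data, and that applies to every bounded observable.

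### 1.1 Problem Setup

Let $\Sigma$ be the set of six single-qubit Pauli eigenstates, and let $\Omega=\Sigma^N$ carry the Hamming distance $\operatorname{dist}$. Measuring a lab state $\sigma$ in a uniformly random Pauli basis returns $s\in\Omega$ with probability
$$P_\sigma(s)=3^{-N}\langle s|\sigma|s\rangle .$$
Let $O$ be a known Hermitian operator with $\|O\|\le1$. We write $n_\varepsilon(O)$ for the least $n\ge1$ such that some estimator, given $n$ independent samples from $P_\sigma$, is within $\varepsilon$ of $\operatorname{Tr}(O\sigma)$ with probability at least $2/3$ for every $\sigma$. Fidelity estimation is the case $O=\psi=|\psi\rangle\langle\psi|$.

A sequence $(O_N)$ is *subexponential* if $n_\varepsilon(O_N)=2^{o(N)}$ for every fixed $\varepsilon>0$.

A matrix $K$ indexed by $\Omega$ has *range* at most $r$ if $K(s,t)=0$ whenever $\operatorname{dist}(s,t)>r$. The *kernel* of an operator $O$ is the matrix
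$$\widetilde O(s,t)=3^{-N}\langle s|O|t\rangle .$$
The *range of $O$ at accuracy $\varepsilon$* is
$$R_\varepsilon(O)=\min\{r:\ \|K-\widetilde O\|\le\varepsilon\text{ for some }K\text{ of range at most }r\},$$
where $\|\cdot\|$ is the operator norm.

### 1.2 Results

All results concern uniformly random Pauli bases and fixed additive accuracy, unless stated otherwise.

**Theorem 1 (Range Determines Copy Complexity, informal).** *For every Hermitian $O$ with $\|O\|\le1$,*
$$\exp\big(\Omega(R^2/N)\big)\ \lesssim\ n_\varepsilon(O)\ \lesssim\ \exp\big(O(R\log(eN/R))\big),$$
*with $R=R_{2\varepsilon}(O)$ on the left and $R=R_{\varepsilon/2}(O)$ on the right. A sequence is therefore subexponential if and only if $R_\varepsilon(O_N)=o(N)$ for every fixed $\varepsilon$.*

Each bound is attained, up to a logarithmic factor in the exponent, by some observables. The theorem also gives a closure property that is not apparent from the statistical definition.

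**Corollary 1 (Products, informal).** *If $(A_N)$ and $(B_N)$ are subexponential, so are the Hermitian and anti-Hermitian parts of $A_NB_N$. So is any fixed continuous function of $A_N$ that is bounded by one.*

Fidelity estimation implies robust certification, as noted in [ADLY26]. We prove a converse.

**Theorem 2 (Certification Gives Estimation, informal).** *A sequence of pure targets is subexponential if and only if, for every small constant $\beta>0$, there is a constant $\alpha>0$ such that $2^{o(N)}$ copies distinguish infidelity at most $\alpha$ from infidelity at least $\beta$.*

The range of a pure target depends only on the geometry of its outcome distribution $P_\psi$. Define the *spread* $\varsigma(\psi)$ to be the largest standard deviation under $P_\psi$ of a $1$-Lipschitz function on $\Omega$. Product states have spread $O(\sqrt N)$, while cat states such as GHZ have spread $\Theta(N)$.

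**Theorem 3 (Fluctuations, informal).** *Pure targets with spread $\Omega(N)$ need $2^{\Omega(N)}$ copies at some constant accuracy. Pure targets with spread $o(N^{2/3}/\log N)$ are subexponential. Spread $O(\sqrt N)$ gives $\exp(\widetilde O(N^{3/4}))$ copies.*

For example, the half-filled Dicke state needs exponentially many copies, although the same measurements certify it non-robustly with polynomially many. In the other direction, every target whose outcomes have total correlation $o(N)$ is subexponential (Corollary 2).

One might guess that cat-like fluctuations are the only obstruction. They are not, so the spread cannot replace the range in Theorem 1.

**Theorem 4 (Hardness Without Fluctuations, informal).** *For infinitely many $N$ there are pure targets with spread $o(N)$ and $n_{1/8}(\psi)=2^{\Omega(N)}$.*

These are bounds on copies, and we make no claim about running time. We do not determine the worst-case exponent, or the exact growth rate of the spread at which hard targets first appear.

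## 2 Related work

**Fidelity estimation.** The closest work is [ADLY26], which bounds the variance of the standard Pauli shadow estimator uniformly over targets. Minimax postprocessing for a given target can be computed by convex optimization over exponentially large objects [SRBMB24, CL26, CMD26]. Instance-optimal rates are studied in the high-precision regime in [CGZ26]. We know of no earlier structural description of the subexponential targets at constant accuracy.

Lemma 4 below is the usual duality between two-point testing and linear estimation [DL91]. The use of bias to remove an exponential variance is familiar from population recovery [PSW17].

**Certification.** Huang, Preskill and Soleimanifar [HPS25] certify a target when a Markov chain on its measurement outcomes relaxes quickly. Our use of chains on outcome strings comes from their work. Sun et al. [SWBF25] use the same data as a fidelity estimator, with a bias governed by that chain. Both measure most qubits in the computational basis.

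Constant robustness is known for almost all targets [CLS26, DLHLM25]. Efficient single-qubit certification of all targets requires adaptivity [GHO25].

**Polynomials and concentration.** Low-degree approximations of ground-state projectors are known to imply concentration and to exclude macroscopic superpositions [KAAV17, EH17, AM23]. Our approximants may depend on all the qubits, and this freedom makes an equivalence possible.

**Finite-range operators.** Toeplitz algebras on Bergman and Fock spaces can be described through localized or band-dominated operators [Xia15, Hag21]. Theorem 1 can be read as a quantitative analogue on a growing number of qubits.

Finite-range approximation of rank-one projections is studied in coarse geometry [LSZ23]. Our proof of Theorem 3 adapts the Gaussian projection and matching arguments developed for vertex expansion and fastest mixing chains [LRV13, OZ22, KLT22].

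## 3 Technical Overview

### 3.1 Warm Up with Product States

The projector onto $|0^N\rangle$ is close to a polynomial of degree $O(\sqrt N)$ in the Hamming weight. Its expectation is therefore nearly determined by marginals on $O(\sqrt N)$ qubits, and $\exp(\widetilde O(\sqrt N))$ copies suffice.

Few-body marginals are too restrictive in general, since they say almost nothing about a Haar-random target. But an estimator sees the outcome on every qubit. Depending on a qubit through its outcome costs nothing. What is expensive is a *transition* $|s\rangle\langle t|$, and its cost is exponential only in the number of sites where $s$ and $t$ differ. The range limits this number.

### 3.2 From Estimators to Geometry

The converse has two steps. By duality, any $n$-copy estimator can be replaced by the average of a single-copy statistic $f$ with $|f|=O(n)$. The kernel of the observable that $f$ measures is $\Pi\operatorname{diag}(f)\Pi$, where $\Pi$ is a tensor product of single-site projectors.

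The warm-up polynomial approximates $\Pi$ to error about $1/n$ with range $O(\sqrt{N\log n})$. Hence everything that can be estimated has short range.

For a pure target, the kernel is equivalent to the projector onto $\sqrt{P_\psi}$. We approximate it by a polynomial in a Markov chain with short jumps, and we obtain the chain from concentration by a minimax argument. For Theorem 4, we build a graph in which all large sets are adjacent but no short-range matrix approximates averaging. We then encode that graph in a state.

## 4 Preliminaries

Throughout, $N\ge2$, logarithms are natural, and $c,C>0$ are absolute constants that may change between uses.

### 4.1 Pauli measurements

Define $V:\mathbb C^d\to\mathbb C^\Omega$ by $(V\phi)(s)=3^{-N/2}\langle s|\phi\rangle$. It is a tensor power of a single-qubit isometry. Thus $\Pi=VV^\dagger$ is a tensor product of projectors, and
$$\widetilde O=VOV^\dagger,\qquad \widetilde{AB}=\widetilde A\,\widetilde B .$$
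Ranges add under matrix multiplication, and diagonal matrices have range zero.

For $f:\Omega\to\mathbb R$, put
$$\operatorname{Op}(f)=V^\dagger\operatorname{diag}(f)V=3^{-N}\sum_s f(s)|s\rangle\langle s| .$$
Then $\mathbb E_{P_\sigma}f=\operatorname{Tr}(\operatorname{Op}(f)\sigma)$ and $\operatorname{Op}(1)=I$.

For $u\in\Sigma$, let $\hat u=3|u\rangle\langle u|-I$, which has norm $2$. Every $2\times2$ matrix $E$ satisfies the shadow identity [HKP20]
$$E=\tfrac13\sum_{u\in\Sigma}\operatorname{Tr}(\hat uE)\,|u\rangle\langle u|.\tag{1}$$

We use one fact about testing. If $n$ samples distinguish $\sigma$ from $\sigma'$ with both error probabilities at most $1/3$, then
$$\operatorname{TV}(P_\sigma,P_{\sigma'})\ge\frac1{3n},\tag{2}$$
because total variation distance is subadditive over independent samples.

### 4.2 Polynomial approximation

For $0<\delta\le1/2$, there is a real polynomial $q$ of degree $O(\sqrt{N\log(1/\delta)})$ with $q(0)=1$ and $|q(j)|\le\delta$ for $j=1,\dots,N$. This is the small-error approximation of OR [BCWZ99], in symmetrized form.

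**Lemma 1 (Product Projectors).** *Let $\pi_1,\dots,\pi_N$ be orthogonal projectors on $\mathbb C^\Sigma$, and let $0<\delta\le1/2$. There is a Hermitian matrix of norm at most $1$ and range at most $C\sqrt{N\log(1/\delta)}$ that is within $\delta$ of $\bigotimes_i\pi_i$.*

*Proof.* The matrix $\sum_i(I-\pi_i)$ has range at most one and spectrum in $\{0,\dots,N\}$. Its null space is the image of $\bigotimes_i\pi_i$. Apply $q$ to it. ∎

**Lemma 2 (Chebyshev Filter).** *For $0<\lambda\le1$ and $0<\delta\le1/2$, there is a polynomial $p$ of degree $O(\lambda^{-1/2}\log(1/\delta))$ with $p(0)=1$, with $|p|\le1$ on $[0,2]$, and with $|p|\le\delta$ on $[\lambda,2]$.*

*Proof.* Take $p(x)=\mathsf T_m\big(\frac{2+\lambda-2x}{2-\lambda}\big)\big/\mathsf T_m\big(\frac{2+\lambda}{2-\lambda}\big)$, where $\mathsf T_m$ is the Chebyshev polynomial. The denominator is at least $\frac12(1+\sqrt\lambda)^m$. ∎

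## 5 Range Determines Copy Complexity

**Theorem 1.** *Let $O$ be Hermitian with $\|O\|\le1$, let $0<\varepsilon\le1/2$, and put $r=R_{\varepsilon/2}(O)$. Then*
$$\frac{\varepsilon}{12}\exp\!\Big(\frac{c\,R_{2\varepsilon}(O)^2}{N}\Big)\ \le\ n_\varepsilon(O)\ \le\ \frac{60}{\varepsilon^2}\Big(\frac{20eN}{r}\Big)^{2r},$$
*where the last factor is $1$ if $r=0$. In particular, $(O_N)$ is subexponential if and only if $R_\varepsilon(O_N)=o(N)$ for every fixed $\varepsilon>0$.*

### 5.1 From short range to an estimator

For $u,a,b\in\Sigma$, define
$$w(u;a,b)=\begin{cases}\mathbf 1[u=a],&a=b,\\[2pt] \frac13\langle b|\hat u|a\rangle,&a\ne b.\end{cases}$$

> **P1: Estimation with a Short-Range Kernel**
>
> **Input.** A Hermitian matrix $K$ of range at most $r$ that approximates $\widetilde O$, and $n$ copies of $\sigma$.
>
> **Measurement.** Measure each copy in a uniformly random Pauli basis.
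>
> **Postprocessing.** For each outcome $u\in\Omega$, compute
> $$f_K(u)=\sum_{s,t\in\Omega}K(s,t)\prod_{i=1}^N w(u_i;s_i,t_i).$$
>
> **Output.** The average of these $n$ values.

**Lemma 3.** *The function $f_K$ is real, $\operatorname{Op}(f_K)=V^\dagger KV$, and $\|f_K\|_\infty\le\|K\|(20eN/r)^r$.*

*Proof.* The function is real because $K$ is Hermitian and $w(u;b,a)=\overline{w(u;a,b)}$. For all $a,b$ we have
$$\tfrac13\sum_u w(u;a,b)|u\rangle\langle u|=\tfrac13|a\rangle\langle b| .$$
This is immediate when $a=b$, and it is (1) otherwise. Taking tensor products gives
$$\operatorname{Op}(f_K)=3^{-N}\sum_{s,t}K(s,t)|s\rangle\langle t|=V^\dagger KV .$$

Fix $u$, and group the pairs $(s,t)$ by the set $S$ of sites where they differ. Only sets with $|S|\le r$ contribute. Outside $S$, a nonzero term has $s_i=t_i=u_i$. At each site of $S$ there are $30$ choices of $(s_i,t_i)$, each with $|w|\le2/3$. Since $|K(s,t)|\le\|K\|$,
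$$|f_K(u)|\le\|K\|\sum_{j\le r}\binom Nj20^j\le\|K\|(20eN/r)^r.\qquad∎$$

### 5.2 From an estimator to short range

**Lemma 4.** *Let $O$ and $\varepsilon$ be as in Theorem 1, and let $n=n_\varepsilon(O)$. There is a real function $g$ with $\|g\|_\infty\le6n$ and $\|O-\operatorname{Op}(g)\|\le\varepsilon$.*

*Proof.* Let $H\ne0$ be traceless and Hermitian, with positive and negative parts $H_\pm$. Write $P_H(s)=3^{-N}\langle s|H|s\rangle$, and put
$$m=\max\{\|H\|_1/2,\ 2n\|P_H\|_1\},\qquad \sigma_\pm=\frac{H_\pm}{m}+\Big(1-\frac{\|H\|_1}{2m}\Big)\frac Id .$$
These are states, with $\sigma_+-\sigma_-=H/m$ and $\operatorname{TV}(P_{\sigma_+},P_{\sigma_-})\le1/(4n)$.

If their expectations of $O$ differed by more than $2\varepsilon$, the estimator would distinguish them, contradicting (2). Hence
$$|\operatorname{Tr}(OH)|\le2\varepsilon m\le\varepsilon\|H\|_1+4\varepsilon n\|P_H\|_1 .$$
The right side is the support function of the compact convex set
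$$\{E+\operatorname{Op}(f):\ E=E^\dagger,\ \|E\|\le\varepsilon,\ \|f\|_\infty\le4\varepsilon n\}.$$
By the separation theorem in the space of traceless Hermitian matrices, $O=aI+E+\operatorname{Op}(f)$ for some such $E,f$ and some real $a$. Taking norms gives $|a|\le1+\varepsilon+4\varepsilon n$. The function $g=f+a$ therefore has the required properties. ∎

**Lemma 5.** *Let $g$ be real with $\|g\|_\infty\le M$, where $M\ge1$, and let $0<\delta\le1$. There is a Hermitian matrix of range at most $C\sqrt{N\log(2M/\delta)}$ that is within $\delta$ of the kernel of $\operatorname{Op}(g)$.*

*Proof.* The kernel is $\Pi\operatorname{diag}(g)\Pi$. Lemma 1 gives a Hermitian contraction $\Pi'$ with $\|\Pi'-\Pi\|\le\delta/(2M)$. Take $\Pi'\operatorname{diag}(g)\Pi'$. ∎

### 5.3 Putting it all together

*Proof of Theorem 1.* Choose $K$ of range at most $r$ within $\varepsilon/2$ of $\widetilde O$. Replacing $K$ by its Hermitian part preserves both properties. Then $\|K\|\le2$ and $\|V^\dagger KV-O\|\le\varepsilon/2$.

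By Lemma 3, Protocol P1 has bias at most $\varepsilon/2$. By Hoeffding's inequality, its sampling error is at most $\varepsilon/2$ with probability $1-\delta$ once
$$n\ge32\,\varepsilon^{-2}(20eN/r)^{2r}\log(2/\delta).$$
Taking $\delta=1/3$ gives the upper bound.

Lemmas 4 and 5 give
$$R_{2\varepsilon}(O)\le C\sqrt{N\log(12\,n_\varepsilon(O)/\varepsilon)},\tag{3}$$
which is the lower bound. The final equivalence follows because $r=o(N)$ implies $r\log(20eN/r)=o(N)$. ∎

**Remark.** The lower bound also holds for any scheme that chooses its Pauli bases non-adaptively and independently of the observable, provided it can estimate $UOU^\dagger$ for every product $U$ of single-qubit Cliffords. To see this, test $U\sigma U^\dagger$ against $U\sigma'U^\dagger$ and average over $U$. Each basis becomes uniform, so (2) still holds. This is the only statistical input to Lemma 4.

### 5.4 Both bounds are attained

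*The upper bound.* Let $\psi=\mathrm{GHZ}_m\otimes|0^{N-m}\rangle$, where $\sqrt N\le m\le N$. Lemma 1, applied to the last $N-m$ sites, gives $R_{1/8}(\psi)=O(m)$.

Flipping the GHZ phase produces an orthogonal state and changes $P_\psi$ by at most $(2/3)^m$ in total variation. By (2), $n_{1/4}(\psi)\ge\frac13(3/2)^m$. Thus $\log n_{1/4}=\Omega(R_{1/8})$.

*The lower bound.* Let $O=\cos(\theta\sum_iZ_i)$, where $0<\theta\le\pi/4$ and $N\theta^2\to\infty$. Let $z_i\in\{0,\pm1\}$ be the $Z$-result at site $i$, with $0$ if another basis was used. Then
$$O=\operatorname{Op}\Big(\operatorname{Re}\prod_i(\cos\theta+3\mathrm i\,z_i\sin\theta)\Big).$$
The function is bounded by $e^{4N\theta^2}$, so $n_{1/8}(O)=O(e^{8N\theta^2})$.

Put $a=|+\rangle^{\otimes N}$ and $b=e^{\mathrm i\theta\sum_iZ_i}a$, so that $\langle b|O|a\rangle\ge1/2$. The sum of the $Y$-results has variance at most $N$ in both states, and its two means differ by $\frac N3\sin2\theta$.

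By Chebyshev's inequality, $P_a$ and $P_b$ give mass $1-o(1)$ to sets $A$ and $B$ at distance at least $\theta N/10$. Hence $\|\mathbf 1_B\widetilde O\mathbf 1_A\|\ge1/2-o(1)$, and $R_{1/4}(O)\ge\theta N/10$. Thus $\log n_{1/8}=O(R_{1/4}^2/N)$.

## 6 Products and Robust Certification

**Corollary 1.** *Let $A,B$ be Hermitian contractions with $n_\varepsilon(A),n_\varepsilon(B)\le n$, where $0<\varepsilon\le1/24$. Then the real and imaginary parts of $\operatorname{Tr}(AB\sigma)$ can each be estimated to $\pm12\varepsilon$ from*
$$\exp\Big(O\big(\sqrt{N\log(n/\varepsilon)}\,\log N\big)\Big)\big/\varepsilon^2$$
*copies. If $(A_N)$ and $(B_N)$ are subexponential, then so are $\frac12(A_NB_N+B_NA_N)$, $\frac1{2\mathrm i}(A_NB_N-B_NA_N)$, and $\varphi(A_N)$ for every continuous $\varphi:[-1,1]\to[-1,1]$.*

*Proof.* Multiplying the approximating matrices gives
$$R_{6\varepsilon}(AB)\le R_{2\varepsilon}(A)+R_{2\varepsilon}(B).$$
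Taking a Hermitian or anti-Hermitian part increases neither the range nor the error. Now apply (3) and Theorem 1.

More generally, the condition that $R_\varepsilon=o(N)$ for all $\varepsilon$ is preserved by products, linear combinations and uniform limits of bounded sequences. It holds for the identity by Lemma 1. The statement about $\varphi$ follows by polynomial approximation. ∎

An *$(\alpha,\beta)$-test* for $\psi$ accepts every state of fidelity at least $1-\alpha$ and rejects every state of fidelity at most $1-\beta$, each with probability at least $2/3$.

**Theorem 2.** *Let $0<\alpha<\beta\le1/64$. If $\psi$ has an $(\alpha,\beta)$-test that uses $n$ random Pauli measurements, then*
$$R_{2\sqrt\beta}(\psi)\le C\log(1/\beta)\sqrt{\frac{N\log(n/\alpha)}{\alpha}} .$$
*Consequently, a sequence of pure targets is subexponential if and only if, for every fixed $\beta\le1/64$, it has $(\alpha,\beta)$-tests with $2^{o(N)}$ copies for some fixed $\alpha>0$.*

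*Proof.* Call a state *good* if the test must accept it, and *bad* if the test must reject it. Both sets are compact and convex. By (2) and the minimax theorem, there is $f:\Omega\to[0,1]$ whose mean on any good state exceeds its mean on any bad state by at least $1/(3n)$.

Let $\operatorname{Op}(f)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\phi_1,\dots,\phi_d$. The state $\phi_1$ maximizes the mean of $f$, so it is not bad. Therefore $\|\phi_1-\psi\|\le\sqrt\beta$ as projectors, and the orthogonal state $\phi_2$ is bad.

The mixture $(1-\alpha)\psi+\alpha\phi_d$ is good. Comparing it with $\phi_2$ gives
$$\lambda_1-\lambda_2\ge\alpha(\lambda_1-\lambda_d)+\frac1{3n}.$$
Put $g=(f-\lambda_d)/(\lambda_1-\lambda_d)$. Then $\|g\|_\infty\le3n$. The kernel of $\operatorname{Op}(g)$ has eigenvalue $1$ on $V\phi_1$, and its other eigenvalues lie in $[0,1-\alpha]$.

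Apply Lemma 5 with $\delta=\alpha\sqrt\beta/4$. This gives a Hermitian $K$ of range $O(\sqrt{N\log(n/\alpha)})$. Its top eigenvalue $\kappa$ is within $\delta$ of $1$, and the others lie in $[-\delta,1-\alpha+\delta]$.

Let $w$ be the top eigenvector of $K$. Since $\|(K-I)V\phi_1\|\le\delta$, the sine of the angle between $w$ and $V\phi_1$ is at most $\delta/(\alpha-\delta)\le\sqrt\beta/2$.

The spectrum of $\kappa I-K$ lies in $\{0\}\cup[\alpha/2,2]$. By Lemma 2, a polynomial in $K$ of degree $O(\alpha^{-1/2}\log(1/\beta))$ is within $\sqrt\beta/2$ of $ww^\dagger$. It is therefore within $2\sqrt\beta$ of $\widetilde\psi$, which proves the bound.

One direction of the equivalence now follows from Theorem 1. For the other, an estimate to accuracy $\beta/5$ gives a $(\beta/2,\beta)$-test. ∎

## 7 The Range of a Pure State

Fix $\psi$, and write $P=P_\psi$ and $v=\sqrt P$. The kernel $\widetilde\psi$ is conjugate to $vv^\top$ by a diagonal unitary. Thus $R_\varepsilon(\psi)$ is the least range of a matrix within $\varepsilon$ of $vv^\top$, which is a property of a probability measure on a Hamming space.

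### 7.1 Weakly correlated outcomes

Let $Q$ be the product of the single-site marginals of $P$. The *total correlation* is the relative entropy $\tau=D(P\|Q)$.

**Corollary 2.** *For $0<\varepsilon\le1/2$, we have $R_\varepsilon(\psi)\le C\varepsilon^{-1}\sqrt{N(1+\tau)}$. In particular, targets with $\tau=o(N)$ are subexponential.*

*Proof.* Put $L=16(1+\tau)/\varepsilon^2$ and $G=\{s:P(s)\le e^LQ(s)\}$. The negative part of $\log(P/Q)$ has $P$-mean at most $1$. By Markov's inequality, $P(G^c)\le\varepsilon^2/16$.

Hence $vv^\top$ is within $\varepsilon/2$ of
$$(\mathbf 1_Gv)(\mathbf 1_Gv)^\top=h\,\sqrt Q\sqrt Q^\top h,$$
where $h$ is diagonal and $\|h\|^2\le e^L$. The middle factor is a product projector. Approximate it to error $\varepsilon e^{-L}/2$ by Lemma 1. ∎

The hypothesis can be checked from the Pauli coefficients. The measure $Q$ minimizes $D(P\|\cdot)$ among product measures. Comparing with the uniform measure and applying Jensen's inequality gives
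$$\tau\le\log\Big(6^N\sum_sP(s)^2\Big)=\log\sum_{A\in\{I,X,Y,Z\}^{\otimes N}}3^{-\operatorname{wt}(A)}\langle\psi|A|\psi\rangle^2 .$$
The last sum has mean less than $2$ over any state $2$-design. Also, by data processing, $\tau$ is at most the sum of the single-qubit entanglement entropies of $\psi$.

### 7.2 Fluctuations

For $0<\eta\le1$, define the *separation*
$$\Delta_\eta=\max\{\operatorname{dist}(A,B):\ P(A)\ge\eta,\ P(B)\ge\eta\}.$$

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $\eta=\varepsilon^2/2560$ and $\Delta=\max\{1,\Delta_\eta\}$. Then*
$$\Delta_{2\varepsilon}\le R_\varepsilon(\psi)\le C\varepsilon^{-3}\Delta^{3/2}\sqrt{\log N}.$$
*For a sequence of pure targets, this has two consequences.*

1. *If $\varsigma\ge aN$ for a constant $a>0$, then $n_\varepsilon=2^{\Omega(N)}$ for $\varepsilon=a^2/16$.*
2. *For fixed $\varepsilon$, we have $n_\varepsilon\le\exp\big(O((1+\varsigma)^{3/2}\log^{3/2}N)\big)$.*

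For the upper bound we work on the support of $P$. Join two distinct points when their distance is at most $\Delta$. This graph has degree at most $D=(6N)^\Delta$, and any two disjoint sets of mass at least $\eta$ are joined by an edge.

A *flow* is a symmetric function $\mu\ge0$, supported on edges, with $\sum_y\mu(x,y)\le P(x)$ for all $x$. For a vector-valued function $F$, set
$$\mathcal E_\mu(F)=\tfrac12\sum_{x,y}\mu(x,y)\|F(x)-F(y)\|^2 .$$

**Lemma 6 (Finding a Flow).** *Let $\theta>0$, $t=\sqrt{2\log(2D/\eta)}$ and $\gamma=\eta\theta^2/(32t^2)$. Suppose that $F$ takes values in a Euclidean space and that $P(\|F-z\|>\theta)>40\eta$ for every vector $z$. Then some flow has $\mathcal E_\mu(F)\ge\gamma$.*

We defer the proof to Section 9.

*Proof of Theorem 3.* **Lower bound.** A matrix of range less than $\operatorname{dist}(A,B)$ has zero $A\times B$ block. The same block of $vv^\top$ has norm $\sqrt{P(A)P(B)}$. This gives $\Delta_{2\varepsilon}\le R_\varepsilon$.

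**One chain for all functions.** Put $\theta^2=\varepsilon/8$ and $\eta'=40\eta=\varepsilon^2/64$, and take $\gamma$ from Lemma 6. We claim that there are a flow $\mu$ and a function $h$ with values in $[0,1]$ and $\mathbb Eh\ge1-\eta'$ such that
$$\mathbb E[hf^2]\le\gamma^{-1}\mathcal E_\mu(f)+\tfrac\varepsilon4\,\mathbb Ef^2\quad\text{for all real $f$ with }\mathbb Ef=0.\tag{4}$$
All expectations are under $P$.

Consider vector-valued $F$ with $\mathbb EF=0$ and $\mathbb E\|F\|^2=1$. Their Gram matrices form a compact convex set, as do the admissible pairs $(\mu,h)$. The expression
$$\gamma^{-1}\mathcal E_\mu(F)+\varepsilon/4-\mathbb E[h\|F\|^2]$$
is affine in the Gram matrix and in $(\mu,h)$. By the minimax theorem, it suffices to make it nonnegative for each $F$ separately.

If Lemma 6 applies to $F$, use its flow and $h=1$. Otherwise some set $G=\{\|F-z\|\le\theta\}$ has mass at least $1-\eta'$. Since $F$ has mean zero,
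$$\|\mathbb E[F\mathbf 1_G]\|=\|\mathbb E[F\mathbf 1_{G^c}]\|\le\sqrt{\eta'} .$$
Splitting $F$ on $G$ into its conditional mean and the remainder gives
$$\mathbb E[\mathbf 1_G\|F\|^2]\le\eta'/P(G)+\theta^2\le\varepsilon/4 .$$
In this case use $\mu=0$ and $h=\mathbf 1_G$. This proves (4).

**Filtering.** Define the real symmetric matrix $L$ by $\langle w,Lw\rangle=\mathcal E_\mu(w/v)$. It has range at most $\Delta$, and it satisfies $0\preceq L\preceq2I$ and $Lv=0$.

Put $\lambda=\gamma\varepsilon/4$. Let $E$ be the spectral projector of $L$ on $[0,\lambda]$, with $vv^\top$ removed. Viewing $h$ as a diagonal matrix, (4) gives $\|h^{1/2}E\|^2\le\varepsilon/2$.

Take $p$ from Lemma 2 with $\delta=\varepsilon/4$, and set $K=h^{1/2}p(L)h^{1/2}$. Decomposing $p(L)$ along $v$, the image of $E$, and the remaining spectrum gives
$$\|K-h^{1/2}vv^\top h^{1/2}\|\le\varepsilon/2+\varepsilon/4 .$$
Moreover,
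$$\|h^{1/2}vv^\top h^{1/2}-vv^\top\|\le2\|(I-h^{1/2})v\|\le2\sqrt{\eta'}=\varepsilon/4 .$$
So $K$, extended by zeros outside the support of $P$, is within $\varepsilon$ of $vv^\top$.

Since $\lambda=c\varepsilon^4/t^2$, the range of $K$ is $O(\Delta\,t\,\varepsilon^{-2}\log(1/\varepsilon))$. Substituting $t^2=O(\Delta\log N+\log(1/\varepsilon))$ proves the upper bound.

**The two consequences.** Let $g$ be $1$-Lipschitz with variance at least $a^2N^2$, and let $m$ be a median. Since $|g-m|\le N$, the event $|g-m|\ge aN/\sqrt2$ has probability at least $a^2/2$. One of its two tails has probability at least $a^2/4$, so $\Delta_{a^2/4}\ge aN/\sqrt2$. Item 1 follows from Theorem 1.

For item 2, the function $\operatorname{dist}(\cdot,A)$ has variance at least $P(A)P(B)\operatorname{dist}(A,B)^2$. Hence $\Delta_\eta\le\varsigma/\eta$, and Theorem 1 applies again. ∎

### 7.3 Dicke states

Let $N$ be even, and let $\psi$ be the uniform superposition of the strings of weight $N/2$. It has $\langle X_i\rangle=0$, and $\langle X_iX_j\rangle=N/(2(N-1))$ for $i\ne j$.

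Half the sum of the $X$-results is a $1$-Lipschitz function, and its variance is at least $N^2/72$. By Theorem 3, estimating fidelity to a small constant accuracy takes $2^{\Omega(N)}$ random Pauli measurements.

On the other hand, consider the two-body operator
$$H=\tfrac N2\big(\tfrac N2+1\big)I-\tfrac14\Big(\sum_iX_i\Big)^2-\tfrac14\Big(\sum_iY_i\Big)^2 .$$
In the total-spin basis, its eigenvalues are $\frac N2(\frac N2+1)-S(S+1)+M^2$. Thus $I-\psi\preceq H\preceq N^2(I-\psi)$.

By (1), $H=\operatorname{Op}(f)$ for some $f$ with $\|f\|_\infty=O(N^2)$. Estimating $H$ gives a $(\beta/(2N^2),\beta)$-test with $O(N^4/\beta^2)$ copies. So the constant $\alpha$ in Theorem 2 cannot be replaced by an arbitrary inverse polynomial.

## 8 Hardness Without Fluctuations

**Theorem 4.** *For every integer $T\ge2$, there are arbitrarily large $N$ and $N$-qubit pure states with*
$$\Delta_{1/T}\le N/T\qquad\text{and}\qquad R_{1/4}(\psi)>N/14 .$$
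*These states have $\varsigma(\psi)\le N\sqrt{3/T}$ and $n_{1/8}(\psi)\ge e^{cN}$, where $c$ does not depend on $T$.*

### 8.1 A graph on which averaging has long range

**Lemma 7.** *For every integer $T\ge2$ and every $0<\eta<1/2$, there is a graph $G$ on a finite set $W$ with the following properties.*

1. *Any two disjoint vertex sets of density at least $\eta$ are joined by an edge.*
2. *Let $J$ be the matrix with all entries $1/|W|$. Every matrix $K$ supported on pairs at graph distance at most $T$ has $\|K-J\|>1/3$.*

*Proof.* Put $\gamma=1/(20T^2)$, $\lambda=1-\gamma$ and $W=\{\pm1\}^m$. We let $m\to\infty$ with all other parameters fixed. Let $k(x,y)$ be the transition matrix that flips each bit independently with probability $\gamma/2$.

Reverse hypercontractivity [MORSS06] states that sets $A,B$ of density at least $\eta$ satisfy
$$\sum_{x\in A,\,y\in B}k(x,y)\ge\eta^{2/\gamma}|W| .$$
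Put $D=2\eta^{-2/\gamma}$. Join each pair $x\ne y$ independently with probability $Dk(x,y)$, which is at most $1$ for large $m$.

Two fixed disjoint sets of density at least $\eta$ have no edge between them with probability at most $e^{-2|W|}$. There are at most $3^{|W|}$ such pairs, so property 1 holds with probability $1-o(1)$.

Write $\langle x,y\rangle=x\cdot y/m$, let $d_G$ be the graph distance, and define
$$\mathrm{Err}=\frac1{|W|}\sum_{d_G(x,y)\le T}\big|\langle x,y\rangle-\lambda^{d_G(x,y)}\big| .$$
Counting paths gives $\Pr[d_G(x,y)=j]\le D^jk^j(x,y)$. After $j$ steps of $k$, the inner product with the starting point has mean $\lambda^j$ and variance at most $1/m$. Hence $\mathbb E\,\mathrm{Err}\le TD^T/\sqrt m$. Fix graphs that have property 1 and $\mathrm{Err}=o(1)$.

Suppose that $K$ violates property 2, so that its entries have modulus at most $4/3$. Define a polynomial of degree at most $T$ by
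$$q(z)=\frac1{|W|}\sum_{d_G(x,y)\le T}\operatorname{Re}K(x,y)\,z^{d_G(x,y)} .$$
For each integer $j\ge0$, the matrix $\varrho_j(x,y)=\langle x,y\rangle^j/|W|$ is positive semidefinite with trace one. It satisfies
$$|\operatorname{Re}\operatorname{Tr}(\varrho_jK)-q(\lambda^j)|\le\tfrac43\,j\,\mathrm{Err}.$$
Also, $\operatorname{Tr}(\varrho_jJ)$ equals $1$ for $j=0$, and has modulus at most $m^{-1/2}$ for $j\ge1$.

Fix $j_0$ with $\lambda^{j_0}\le\gamma$. For large $m$, it follows that $q(1)\ge2/3$ and that $|q(\lambda^j)|\le0.4$ for $1\le j\le j_0$.

Every point of $[0,1]$ is within $\gamma$ of one of these $\lambda^j$. The Markov brothers' inequality gives $\max|q'|\le2T^2\max|q|$ on $[0,1]$. Therefore $\max|q|\le0.4+0.1\max|q|$, which contradicts $q(1)\ge2/3$. ∎

### 8.2 Encoding the graph in a state

We represent each vertex by a coset of the cycle space, as in the homology covers of [AGS12].

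*Proof of Theorem 4.* **The state.** Take $G$ from Lemma 7 with $\eta=1/(2T)$. Add a root, and join it to each vertex by a new path of length $T$. The enlarged graph is connected, and vertices of $W$ at distance greater than $T$ remain so. Call its edge set $E$.

For $x\in W$, let $\mathcal Z_x\subseteq\mathbb F_2^E$ consist of the edge sets whose odd-degree vertices are exactly $x$ and the root. These are distinct cosets of the cycle space. They have two properties:

- If $xy$ is an edge of $G$, adding that edge is a bijection from $\mathcal Z_x$ to $\mathcal Z_y$.
- If $z\in\mathcal Z_x$ and $z'\in\mathcal Z_y$, then $z+z'$ contains a path from $x$ to $y$.

Encode $z\in\mathbb F_2^E$ by listing the parities $\sum_{e:\omega_e=1}z_e$ over all $\omega\in\{1,\dots,2T\}^E$. The encoding has length $\ell=(2T)^{|E|}$. If $z+z'$ has weight $j$, the encodings differ on a fraction $\frac12(1-(1-1/T)^j)$ of their positions. This fraction is $1/(2T)$ for $j=1$, and it exceeds $0.3$ for $j\ge T$.

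Let $k\to\infty$ with everything else fixed. Form a string by concatenating the encodings of $z_1,\dots,z_k\in\mathcal Z_x$, and then replacing each bit by a block of $k$ copies. Let $\mathcal C_x$ be the set of these strings, which have length $N=k^2\ell$. The sets $\mathcal C_x$ are disjoint and have equal size. Let $\psi$ be the uniform superposition over their union.

Call a Pauli basis *good* if it measures at least a quarter of every block in $Z$. A random basis is good with probability $1-o(1)$. In a good basis the $Z$-results determine the string, so different strings do not interfere.

Thus $P_\psi$ agrees on good bases with $|W|^{-1}\sum_xP_x$, where $P_x$ is the outcome distribution of the uniform mixture over $\mathcal C_x$. In particular, the two distributions are $o(1)$-close in total variation.

**The range is large.** Let $A_x$ be the set of outcomes that have a good basis and whose $Z$-results agree with a string in $\mathcal C_x$. These sets are disjoint and have equal mass $(1-o(1))/|W|$.

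If $d_G(x,y)>T$, strings from $\mathcal C_x$ and $\mathcal C_y$ differ on more than $0.3$ of the blocks. In each such block, the corresponding outcomes differ on at least a quarter of the sites. Hence $\operatorname{dist}(A_x,A_y)>N/14$.

Let $U$ be the isometry that sends the basis vector $x$ to the normalization of $\mathbf 1_{A_x}v$. Then $U^\dagger vv^\top U=(1-o(1))J$.

Suppose a matrix $K$ of range at most $N/14$ were within $1/4$ of $vv^\top$. Then $U^\dagger KU$ would be supported on pairs with $d_G\le T$, and would be within $1/4+o(1)$ of $J$. This contradicts Lemma 7.

**The separation is small.** Let $A,B\subseteq\Omega$ have $P_\psi$-mass at least $1/T=2\eta$. Put $g=\operatorname{dist}(\cdot,A)$ and $m_x=\mathbb E_{P_x}g$.

Under $P_x$, the outcome consists of $k$ independent groups of $N/k$ sites. The Efron–Stein inequality therefore gives $\operatorname{Var}_{P_x}g\le N^2/k$. If $xy$ is an edge, couple $P_x$ with $P_y$ by adding that edge to every $z_i$. This gives $|m_x-m_y|\le N/(2T)$.

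For large $k$, the sets $\{x:P_x(A)\ge\eta/2\}$ and $\{y:P_y(B)\ge\eta/2\}$ both have density at least $\eta$. They therefore contain vertices $x$ and $y$ that are equal or adjacent.

Chebyshev's inequality gives $m_x=o(N)$ and $m_y\ge\operatorname{dist}(A,B)-o(N)$, uniformly in $A$ and $B$. Hence $\operatorname{dist}(A,B)\le N/T$ for large $k$.

Finally, the separation bound shows that a $1$-Lipschitz function is within $N/T$ of its median except with probability $2/T$. Its variance is therefore at most $3N^2/T$. The lower bound on copies follows from Theorem 1. ∎

## 9 Proof of the Flow Lemma

*Proof of Lemma 6.* Put $\xi=\theta/(4t)$, and call an edge $xy$ *long* if $\|F(x)-F(y)\|>\xi$. Among flows supported on long edges, choose $\mu$ to maximize $|\mu|=\sum_{x,y}\mu(x,y)$. If $|\mu|\ge\eta$, then
$$\mathcal E_\mu(F)\ge\eta\xi^2/2=\gamma,$$
as required. We show that $|\mu|<\eta$ is impossible.

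Let $S$ be the set of vertices at which the capacity constraint is tight. By maximality, $S$ meets every long edge. Also, $P(S)\le|\mu|<\eta$.

Let $\zeta$ be a standard Gaussian vector, and put $\varphi=\langle\zeta,F\rangle$. Form $S_\zeta$ by adding to $S$ every vertex $x\notin S$ that has a neighbor $y\notin S$ with $|\varphi(x)-\varphi(y)|>\xi t$. No edge outside $S$ is long, so the Gaussian tail bound gives
$$\mathbb E_\zeta P(S_\zeta)\le\eta+2De^{-t^2/2}=2\eta .$$

Let $m$ be a median of $\varphi$. We claim that
$$P(|\varphi-m|>\xi t)\le2\eta+4P(S_\zeta).\tag{5}$$
This is trivial if $P(S_\zeta)\ge1/4$. Otherwise, the set $\{\varphi\le m\}\setminus S_\zeta$ has mass greater than $1/4\ge\eta$. It has no edge to $\{\varphi>m+\xi t\}\setminus S_\zeta$, so the latter set has mass less than $\eta$. The lower tail is handled in the same way, and (5) follows.

Draw $x$ and $y$ independently from $P$. Averaging (5) over $\zeta$, and using $2\xi t=\theta/2$, gives
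$$\Pr_{x,y,\zeta}\big[|\varphi(x)-\varphi(y)|>\theta/2\big]\le2(2\eta+8\eta)=20\eta .$$
By hypothesis, $\|F(x)-F(y)\|>\theta$ with probability greater than $40\eta$. A standard Gaussian exceeds $1/2$ in absolute value with probability greater than $0.6$. The same event therefore has probability greater than $24\eta$, a contradiction. ∎
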